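\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\act}[1]{\left\langle #1 \right\rangle}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
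\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Weight-Tied Deep Linear Neural Networks:\\ Local Minima, Valleys at Infinity and One Spare Unit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weight-tied deep linear network applies one real $m\times m$ matrix $W$ a total of $N$ times. Its squared loss is $\frac12\norm{CW^NX-Y}_F^2$, where $C$ is a fixed read-out matrix. The Bregman proximal gradient method (BPG) has been proposed for this model, but its guarantee assumes bounded iterates and yields only a critical point. We prove that every local minimizer is global if $N$ is odd, or if $C$ or $X$ has rank less than $m$. In the remaining case the same holds for almost every $Y$, though not always. The main obstacle to training lies at infinity. If $C$ and $X$ have rank $m\ge2$, then at every depth $N\ge2$ an open set of labels produces a spurious valley, in which constant step size BPG diverges for every admissible Bregman distance. For even $N$, approximating the optimal value within a certain constant factor is NP-hard, already for $C=X=I$. One additional linear hidden unit removes the valleys and the hardness. As soon as $C$ or $X$ has rank less than $m$, there is no spurious valley at any depth and for any labels, and a nearly optimal network can be computed in polynomial time.
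\end{abstract}

\section{Introduction}

Recurrent and looped architectures use the same weights in every layer. Their simplest model is a deep linear neural network (DLNN) with $W_1=\dots=W_N=W$. Mukkamala, Westerkamp, Laude, Cremers and Ochs \cite[Section~5]{MWLCO} point to this model as a setting that calls for their Bregman framework. The gradient of the loss is not Lipschitz continuous, and there are no blocks of variables to alternate between. The Bregman proximal gradient method (BPG) still applies with a constant step size, and each of its bounded sequences converges to a critical point.\medskip

The value of this guarantee depends on the landscape. For independent layers all local minimizers are global \cite{K2016,LB2018}. The proofs change one layer while holding the others fixed, which is impossible when the weights are tied. This leaves three questions. Are the local minimizers still global? Can a good Bregman distance keep the iterates bounded? Can the network be trained efficiently at all?\medskip

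\textbf{Key contribution.} We answer these questions for the squared loss $\frac12\norm{CW^NX-Y}_F^2$ with a fixed read-out $C$. The answers depend on the parity of $N$ and on whether the network has a \emph{spare direction}, meaning that $C$ or $X$ has rank smaller than the width $m$. Adding one hidden unit that is neither fed by the input nor read by the output always creates such a direction. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & \multicolumn{2}{c}{no spare direction} & spare direction\\
 & $N$ even & $N$ odd & any $N$\\
\midrule
local minimizers are global (Theorem~\ref{thm:local}) & for almost every $Y$ & for every $Y$ & for every $Y$\\
spurious valleys (Theorem~\ref{thm:valley}) & for an open set of $Y$ & for an open set of $Y$ & never\\
optimal value (Theorem~\ref{thm:hard}, Proposition~\ref{prop:easy}) & NP-hard & polynomial time & polynomial time\\
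\bottomrule
\end{tabular}
\caption{Weight-tied linear networks with squared loss, width $m\ge2$ and depth $N\ge2$.}\label{tab}
\end{table}

Thus the absence of poor local minima largely survives weight tying, but it no longer explains trainability. The NP-hard instances have no poor local minimizer. Moreover, without a spare direction, no choice of Bregman distance removes the boundedness assumption from the convergence theorem for BPG (Corollary~\ref{cor:bpg}).

\subsection{Related Work}

\textbf{Deep Linear Neural Networks.} For independent layers, the absence of poor local minima goes back to \cite{BH1989,K2016} and was extended in \cite{LK2017,LB2018}. Saddle points are classified in \cite{AMG2021}, gradient flow is studied in \cite{BRTW2022}, and non-increasing paths to global minimizers are constructed in \cite{VBB2019,LLT2026}. From \cite{K2016,LB2018} we take the idea of moving a local minimizer within a fiber of the parametrization. The approach by local openness \cite{NR2018} is not available, since $W\mapsto W^N$ is not open. For example, no matrix near $\diag(1,-1)$ has a square with non-real eigenvalues. The closest work on shared weights that we know is \cite{HMR2018}. It shows that gradient descent learns linear dynamical systems from whole input-output sequences, under conditions on the system which additional states help to weaken. We observe only the final step and make no assumption on the data.\medskip

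\textbf{Valleys and Additional Units.} Spurious valleys are studied in \cite{VBB2019,NMH2019}. In \cite{LSLS2018}, poor local minima of classifiers are removed by one exponential neuron together with a regularizer. As observed in \cite{SK2019}, such constructions can simply move the minima to infinity. Our additional unit is linear and unregularized, and it removes the obstructions at infinity as well.\medskip

\textbf{Bregman Proximal Minimization.} BPG is analyzed in \cite{BBT2017,BSTV2018}, and Bregman distances for DLNN are constructed in \cite{MWLCO}. Its avoidance of strict saddle points is shown in \cite{LZTW2019}, building on \cite{LPPSJR2019}.\medskip

\textbf{Matrix Roots.} The existence of real matrix roots is classical \cite{H2008}. Numerical methods for the nearest matrix with eigenvalues in a prescribed region are developed in \cite{NP2021}. We also use pole assignment from control theory \cite{W1967}. We are not aware of earlier results on the local minimizers or the complexity of least squares fitting of a matrix power.

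\section{Bregman Proximal Minimization with Tied Weights}

\subsection{The Training Problem}

Let $N\ge2$, $C\in\R^{d\times m}$, $X\in\R^{m\times n_T}$ and $Y\in\R^{d\times n_T}$. We consider
\begin{equation}\label{eq:prob}
\inf_{W\in\R^{m\times m}} g(W):=\ell(W^N),\qquad \ell(Q):=\frac12\norm{CQX-Y}_F^2 .
\end{equation}
The model of \cite{MWLCO} is the case $C=I$. The convex function $\ell$ attains its minimum $\ell_*$ at $Q_*:=C^+YX^+$, where $^+$ denotes the pseudoinverse. Clearly $\inf g\ge\ell_*$.

\begin{definition}
Problem \eqref{eq:prob} has a \emph{spare direction} if $\rank C<m$ or $\rank X<m$.
\end{definition}

This holds, for instance, when there are fewer samples than units. It also holds after a zero column is appended to $C$ and a zero row to $X$. This increases the width by one and leaves $\ell_*$ unchanged.

\begin{definition}
A \emph{valley} is a connected component $\VV$ of a set $\{W:g(W)<c\}$. It is \emph{spurious} if $\inf_\VV g>\inf g$.
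\end{definition}

A critical point is called \emph{second-order critical} if the Hessian there is positive semidefinite, and a \emph{strict saddle} otherwise. Multiplicities of eigenvalues are algebraic.

\subsection{Bregman Proximal Gradient}

For a kernel $h$, let $D_h(V,W)=h(V)-h(W)-\act{\nabla h(W),V-W}$. BPG iterates
\begin{equation}\label{eq:bpg}
W^{(k+1)}=\argmin_V\Big\{g(W^{(k)})+\big\langle\nabla g(W^{(k)}),V-W^{(k)}\big\rangle+\tfrac1\lambda D_h(V,W^{(k)})\Big\}.
\end{equation}
We call the kernel and the step size admissible if they satisfy the following.

\begin{assumption}\label{ass}
The function $h:\R^{m\times m}\to\R$ is continuously differentiable and strongly convex. The functions $Lh-g$ and $Lh+g$ are convex for some $L>0$, and $0<\lambda<1/L$.
\end{assumption}

The Hessian of $g$ is a polynomial of degree at most $2N-2$, so $h(W)=\norm W_F^{2N}+\norm W_F^2$ is admissible for large $L$. For $C=I$, explicit constants are obtained by restricting the kernels of \cite{MWLCO} to equal layers. If $\nabla h$ is Lipschitz on bounded sets, then every bounded BPG sequence converges to a critical point \cite{BSTV2018}. The next observation explains why valleys matter for all kernels at once.

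\begin{lemma}\label{lem:confine}
Under Assumption~\ref{ass}, a BPG sequence that starts in a valley $\VV$ stays in $\VV$. If $\VV$ contains no critical point, then $\norm{W^{(k)}}_F\to\infty$.
\end{lemma}
\begin{proof}
The function minimized in \eqref{eq:bpg} is a convex majorant of $g$ that equals $g$ at $W^{(k)}$. Hence $g\le g(W^{(k)})$ on the segment from $W^{(k)}$ to $W^{(k+1)}$, which proves the first claim. Moreover,
\[
g(W^{(k+1)})\le g(W^{(k)})-(1/\lambda-L)D_h(W^{(k+1)},W^{(k)}),
\]
so $W^{(k+1)}-W^{(k)}\to0$. Since $\lambda\nabla g(W^{(k)})=\nabla h(W^{(k)})-\nabla h(W^{(k+1)})$, every cluster point is critical. It also lies in the closed set $\{W\in\VV:g(W)\le g(W^{(1)})\}$. The second claim follows.
\end{proof}

\section{Landscape of Weight-Tied DLNN}

\subsection{Local Minimizers}

\begin{theorem}[Local minimizers]\label{thm:local}
Every local minimizer of $g$ is a global minimizer in each of the following cases.
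\begin{itemize}
\item[\rm(i)] The depth $N$ is odd.
\item[\rm(ii)] There is a spare direction.
\item[\rm(iii)] $\det Q_*\ge0$.
\item[\rm(iv)] $Y$ lies outside a Lebesgue null set that depends only on $C$ and $X$.
\end{itemize}
In cases {\rm(i)--(iii)} the value at every local minimizer is $\ell_*$.
\end{theorem}

The proof is given in Section~\ref{app:local} in the appendix. The theorem does not assert that a minimizer exists. The null set in (iv) can be nonempty.

\begin{example}\label{ex}
Let $N$ be even, $C=X=I_3$, and
\[
W=\begin{pmatrix}0&-2&0\\0&1&0\\0&0&-1\end{pmatrix},\qquad
Y=\begin{pmatrix}-1/2&-2&0\\-1&1&0\\0&0&1\end{pmatrix}.
\]
Then $W$ is a local minimizer of $g$ that is not global; see Section~\ref{app:ex}.
\end{example}

The derivative of $W\mapsto W^N$ degenerates in two situations: when two different eigenvalues have the same $N$-th power, and when $W$ is singular. Second-order information suffices in the first.

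\begin{proposition}[Strict saddles]\label{prop:strict}
Let $W$ be a critical point of $g$ with $g(W)>\ell_*$. If $W$ is invertible, then it is a strict saddle. If there is a spare direction, the same holds when $0$ is a simple eigenvalue of $W$.
\end{proposition}

The proof is given in Section~\ref{app:second}. Nilpotent Jordan blocks are the difficult part of Theorem~\ref{thm:local}, because descent may first appear at an order that grows with $N$. For a block of size larger than $N$, we show that a poor local minimizer would lie on a curve along which the loss changes by $O(t^{2N})$, while the gradient is at least of order $t^{N-1}$. This cannot happen near a local minimizer of a smooth function.

\subsection{Valleys}

A bounded valley contains a local minimizer. In the cases of Theorem~\ref{thm:local}, every spurious valley therefore extends to infinity. The following result determines the pairs $(C,X)$ for which spurious valleys occur.

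\begin{theorem}[Valleys]\label{thm:valley}
Let $m\ge2$ and $N\ge2$.
\begin{itemize}
\item[\rm(i)] If there is a spare direction, then for every $Y$ and every valley $\VV$ we have $\inf_\VV g=\ell_*$. In particular, no valley is spurious.
\item[\rm(ii)] Otherwise there is a nonempty open set of labels $Y$ for which $g$ attains the value $\ell_*$, and yet has a spurious valley that contains no critical point.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{app:valley} in the appendix. To see the mechanism in (ii), suppose that reducing the loss requires two conjugate eigenvalues of $W^N$ to meet on the real axis and separate along it. If the corresponding eigenvalues of $W$ lie on different branches of the $N$-th root, they cannot meet, and $W$ grows without bound.\medskip

A spare direction makes one row or column of $W^N$ free. For generic $W$, this freedom suffices to move all eigenvalues without changing the loss. It is lost on a hypersurface, and the main step in (i) is to cross this hypersurface with bounded weights.

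\section{Complexity of Training}

In this section all data are rational.

\begin{theorem}[Hardness at even depth]\label{thm:hard}
There is an absolute constant $\varepsilon_0>0$ such that, for every even $N$, it is NP-hard to approximate
\[
\inf_{W\in\R^{m\times m}}\norm{W^N-Y}_F^2
\]
within the factor $1+\varepsilon_0$. This holds for matrices $Y$ with $\det Y>0$, for which there is no poor local minimizer.
\end{theorem}

The proof is given in Section~\ref{app:hard} in the appendix. It is a reduction from Max-Cut. Each vertex is a pair of negative eigenvalues, which must be turned into a rotation, and the two senses of rotation are the two sides of the cut. The hard instances have a positive infimum, so by Theorem~\ref{thm:local}(iii) they have no local minimizer at all. For $N=2$, the theorem says that the distance to the matrices with a real square root is hard to approximate.

\begin{proposition}[Tractable cases]\label{prop:easy}
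If $N$ is odd or there is a spare direction, then $\inf g=\ell_*$, which can be computed in polynomial time. With a spare direction, a rational $W$ with $g(W)\le\ell_*+\varepsilon$ can be computed in time polynomial in the input size, $N$ and $\log(1/\varepsilon)$.
\end{proposition}

The proof is given in Section~\ref{app:easy}.

\section{Discussion of the Consequences for BPG}

\begin{corollary}\label{cor:bpg}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[\rm(i)] In the setting of Theorem~\ref{thm:valley}{\rm(ii)}, there is a nonempty open set of starting points, independent of $h$ and $\lambda$, from which $\norm{W^{(k)}}_F\to\infty$ and $\lim_k g(W^{(k)})>\min g$.
\item[\rm(ii)] Let $h$ be twice continuously differentiable. For all data and almost every starting point, the BPG sequence is unbounded, or converges to a global minimizer, or converges to a singular matrix. With a spare direction, the last alternative can be restricted to matrices having $0$ as a multiple eigenvalue.
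\end{itemize}
\end{corollary}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:confine}. For (ii) we argue as in \cite{LZTW2019}. The BPG map is $(\nabla h)^{-1}\circ\nabla(h-\lambda g)$. It is $C^1$ with an invertible Jacobian, because $\nabla^2h-\lambda\nabla^2g\succeq(1-\lambda L)\nabla^2h\succ0$. At a strict saddle, the Jacobian $I-\lambda(\nabla^2h)^{-1}\nabla^2g$ has an eigenvalue larger than $1$. For a $C^1$ map with everywhere invertible Jacobian, the points whose orbits converge to such fixed points form a null set \cite{LPPSJR2019}. Bounded sequences converge to critical points, so Proposition~\ref{prop:strict} gives the claim.
\end{proof}

\textbf{Choice of the kernel.} The failure in (i) occurs although the least squares optimum is realized by a network of the given width. It is caused by the majorization property itself, so a better kernel cannot repair it. Inertial methods need not stay in a valley and are not covered by (i). Theorem~\ref{thm:hard} applies to them as it does to every algorithm.\medskip

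\textbf{Choice of the width.} One spare unit suffices to remove all spurious valleys, whatever the depth and the dimension. It adds $2m+1$ parameters and requires no change to the algorithm beyond the constant $L$.

\section*{Conclusion and Extensions}

For weight-tied linear networks with squared loss, poor local minimizers occur only at even depth, without a spare direction, and for a null set of labels. Without a spare direction, spurious valleys occur at every width $m\ge2$ and depth $N\ge2$, and training is NP-hard at even depth. One spare unit removes all three phenomena. We have not shown that BPG itself then reaches the optimal value from almost every starting point. That would require control of unbounded sequences and of the degenerate saddles left open by Corollary~\ref{cor:bpg}(ii).

\appendix
\section*{Appendix}

\section{Local Minimizers}

Write $[A,B]=AB-BA$, and let $\ZZ(Q)$ be the algebra of matrices that commute with $Q$. The derivative of the $N$-th power at $W$ is
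\[
\LL_W(H)=\sum_{j=0}^{N-1}W^jHW^{N-1-j}.
\]
Its eigenvalues are the numbers $\sum_j\mu^j\nu^{N-1-j}$, where $\mu$ and $\nu$ are eigenvalues of $W$. We put $Q=W^N$ and $G=\nabla\ell(Q)^T=X(CQX-Y)^TC$. Then
\begin{equation}\label{eq:grad}
\nabla g(W)^T=\LL_W(G),\qquad [W,\LL_W(G)]=[Q,G].
\end{equation}
By convexity, $g(W)=\ell_*$ if and only if $G=0$.

Replacing $(W,C,X,Y)$ by $(W^T,X^T,C^T,Y^T)$ preserves the loss. Whenever there is a spare direction, we may therefore assume that $Ce=0$ for some $e\ne0$.

\subsection{Proof of Proposition~\ref{prop:strict}}\label{app:second}

Decompose $W=W_0\oplus W_1$ over $\R$, with $W_0$ nilpotent and $W_1$ invertible. At a critical point, \eqref{eq:grad} gives $G\in\ZZ(Q)$, so $G=G_0\oplus G_1$ in the same decomposition. The proposition is contained in the following lemma.

\begin{lemma}\label{lem:second}
Let $W$ be second-order critical. Then $G_1=0$. If $0$ is a simple eigenvalue, with $Wv=0$, $u^TW=0$ and $u^Tv=1$, then $G=c\,vu^T$ for some $c\in\R$. If in addition there is a spare direction, then $c=0$.
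\end{lemma}
\begin{proof}
Let $V_t$ be a smooth curve with $V_0=W$ on which $g$ is constant. The Hessian form vanishes on its tangent at $t=0$. As the Hessian is positive semidefinite, the tangent lies in its kernel, that is,
\begin{equation}\label{eq:fiber}
\frac{d}{dt}\nabla g(V_t)\Big|_{t=0}=0 .
\end{equation}
For $\xi\in\ZZ(Q)$ take $V_t=e^{t\xi}We^{-t\xi}$, so that $V_t^N=Q$. We have $\LL_{V_t}(G)=e^{t\xi}\LL_W(e^{-t\xi}Ge^{t\xi})e^{-t\xi}$ and $\LL_W(G)=0$. Hence \eqref{eq:fiber} gives $\LL_W([G,\xi])=0$. By linearity this also holds for complex $\xi$ commuting with $Q$.

Let $M_1,M_2,\dots$ be the spaces of the complex Jordan blocks of $W_1$. On each of them $Q$ is a single Jordan block. The operator $\LL_W$ acts blockwise. It is invertible on each diagonal block, where its only eigenvalue is $N\mu^{N-1}\ne0$. Thus $G_{ii}=0$ and $[G,\xi]_{ii}=0$ for all $i$.

Suppose that $G_{ij}:M_j\to M_i$ is nonzero for some $i\neq j$. It commutes with $Q$, so $Q$ has the same eigenvalue on both spaces. Hence there is a map $\xi:M_i\to M_j$ that commutes with $Q$ and is injective or surjective. Extend it by zero. Then one of $[G,\xi]_{ii}=G_{ij}\xi$ and $[G,\xi]_{jj}=-\xi G_{ij}$ is nonzero, a contradiction. So $G_1=0$, and the second assertion follows.

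Finally, let $Ce=0$ with $e\ne0$, and suppose $c\ne0$. From $Ge=0$ we get $u^Te=0$. Since $Q$ is invertible on $u^\perp$, there is $w\in u^\perp$ with $Qw=e$. The curve $V_t=(I+twu^T)W(I-twu^T)$ satisfies $V_t^N=Q-t\,eu^T$. Both $g$ and $G$ are constant along it. By \eqref{eq:grad} and \eqref{eq:fiber}, the derivative of $[V_t^N,G]$ vanishes at $t=0$. But $[V_t^N,G]=-tc\,eu^T$, a contradiction.
\end{proof}

\subsection{Results for Nilpotent Matrices}

In this subsection $G$ is an arbitrary real matrix. We say that $G$ \emph{supports} $W$ if there is $\kappa\ge0$ with
\[
\varphi(V):=\tr\big(G(V^N-Q)\big)+\kappa\norm{V^N-Q}_F^2\ge0\qquad\text{for all $V$ near $W$},
\]
where $Q=W^N$. If $W$ is a local minimizer of $g$, then $\nabla\ell(Q)^T$ supports $W$. Supporting matrices have the following properties.

\begin{itemize}
\item[(S1)] $\LL_W(G)=0$, and hence $G\in\ZZ(Q)$. Indeed, $W$ is a local minimizer of $\varphi$.
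\item[(S2)] The relation is preserved when $G$ and $W$ are conjugated by the same matrix, with a new $\kappa$. If $W$ is block diagonal, then each diagonal block of $G$ supports the corresponding block of $W$.
\item[(S3)] $G$ supports every $V$ near $W$ with $V^N=Q$. By (S2), $S^{-1}GS$ then supports $W$ for all $S$ in an open neighborhood of $I$ in $\ZZ(Q)$. Let $\II$ be the linear span of these \emph{nearby conjugates}. Using (S1) and differentiating along $Se^{t\xi}$, we obtain
\[
G\in\II\subset\ZZ(Q)\cap\ker\LL_W,\qquad[\II,\ZZ(Q)]\subset\II .
\]
\item[(S4)] For $V$ near $W$,
\[
\norm{\LL_V(G)}_F^2=O\Big(\big|\tr\big(G(V^N-Q)\big)\big|+\norm{V^N-Q}_F^2\Big).
\]
Indeed, a short gradient step cannot make $\varphi$ negative, so $\norm{\nabla\varphi}_F^2=O(\varphi)$ near $W$. Moreover, $\nabla\varphi(V)^T=\LL_V(G)+O(\norm{V^N-Q}_F)$.
\end{itemize}

We also use the standard fact that the Lie ideals of $\R^{r\times r}$ are $\{0\}$, the scalar matrices, the traceless matrices and $\R^{r\times r}$.

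\begin{lemma}\label{lem:ideal}
Let $Q$ be nilpotent, with Jordan blocks on the spaces $M_i$, and let $M_a$ have maximal dimension. Let $\II\subset\ZZ(Q)$ satisfy $[\II,\ZZ(Q)]\subset\II$. If $H_{aa}=0$ for all $H\in\II$, then $\II=\{0\}$.
\end{lemma}
\begin{proof}
For $j\ne a$, there are an injection $\iota:M_j\to M_a$ and a surjection $\pi:M_a\to M_j$ that commute with $Q$. Extend them by zero. From $0=[\iota,H]_{aa}=\iota H_{ja}$ we see that every $H\in\II$ vanishes on $M_a$. In particular $[H,\pi]$ vanishes on $M_a$, where it equals $H\pi$. So $H$ vanishes on $M_j$.
\end{proof}

For $1\le r\le N$, fix a real monic divisor $\rho$ of $x^N-1$ of degree $r$. One is obtained by selecting conjugate pairs of roots and, as needed, real roots. Put $\rho_t(x)=t^r\rho(x/t)$, so that $\rho_0=x^r$. Let $T_t$ be the matrix of multiplication by $x$ on $\R[x]/(\rho_t)$ in the basis $1,x,\dots,x^{r-1}$, indexed from $0$. For $t>0$,
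\begin{equation}\label{eq:comp}
T_t^N=t^NI,\qquad (T_t^{N-1})_{r-1,0}=\pm t^{N-r}.
\end{equation}
The second identity holds because $T_t^{N-1}=t^NT_t^{-1}$, and the coefficient of $x^{r-1}$ in $x^{-1}$ modulo $\rho_t$ is $-1/\rho_t(0)=\pm t^{-r}$.

\begin{lemma}\label{lem:block}
Only the zero matrix supports a nilpotent Jordan block of size $k\ge2$.
\end{lemma}
\begin{proof}
Identify the block $W$ with multiplication by $x$ on $\R[x]/(x^k)$ in the monomial basis. Suppose that $G\ne0$ supports $W$, and let $\II$ be as in (S3). All estimates refer to $t\downarrow0$.\medskip

\emph{Case $k\le N$.} Here $Q=0$. Let $V_t$ be multiplication by $x$ modulo $x^{k-2}(x^2-2t\cos\theta\,x+t^2)$, where $0<\theta<\pi$. Then $V_0=W$. By homogeneity, $(V_t^N)_{ab}$ is a constant multiple of $t^{N+b-a}$. The lowest power occurs only in the entry
\[
(V_t^N)_{k-1,0}=\frac{\sin((N-k+2)\theta)}{\sin\theta}\,t^{N-k+1},
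\]
whose sign can be chosen through $\theta$. In particular $\norm{V_t^N}_F^2=O(t^{2(N-k+1)})$.

If $G$ is not scalar, then $\II$ contains all traceless matrices. After passing to a nearby conjugate, we may assume $G_{0,k-1}\ne0$. For a suitable $\theta$, the leading term of $\varphi(V_t)$ is then a negative multiple of $t^{N-k+1}$, a contradiction.

So $G=\gamma I$ with $\gamma\ne0$. If $2k\le N$, then $\varphi(V_t)=2\gamma\cos(N\theta)\,t^N+O(t^{N+2})$, which is negative for a suitable $\theta$. If $2k>N$, apply (S4) to $V=T_t$ with $r=k$. By \eqref{eq:comp} it gives $t^{2(N-k)}=O(t^N)$, which is false.\medskip

\emph{Case $k>N$.} Write $k=Nq+r$ with $q\ge1$ and $1\le r\le N$, and put $y=x^N$. For $0\le i<N$, let $M_i$ be the span of the monomials $x^iy^j$, and let $E_i\in\ZZ(Q)$ be the coordinate projection onto $M_i$. These spaces carry the Jordan blocks of $Q$. They have dimension $q+1$ for $i<r$ and dimension $q$ for $i\ge r$. Exactly one of $N$ consecutive integers is congruent to $i$ modulo $N$, so $\LL_W(E_i)=W^{N-1}$.

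\emph{Step 1: the diagonal blocks.} Let $H\in\II$. Its block diagonal part
\[
D=H-\tfrac12\sum_i[E_i,[E_i,H]]
\]
lies in $\II$ and has the form $\sum_ip_i(Q)E_i$ with polynomials $p_i$. For $i\le N-2$, the matrix $[D,WE_i]=(p_{i+1}-p_i)(Q)WE_i$ lies in $\II$ as well. Applying $\LL_W$ to both matrices gives
\[
\Big(\sum_ip_i\Big)(Q)\,W^{N-1}=0,\qquad(p_{i+1}-p_i)(Q)\,Q=0 .
\]
Since $W^{Nq}\ne0$, the sum and the differences of the $p_i(y)$ are divisible by $y^q$. Hence so is each $p_i(y)$. In particular, all diagonal entries of $H$ vanish.

For $\Gamma\in\R^{r\times r}$, let $\widehat\Gamma$ map $x^i$ to $\sum_{j<r}\Gamma_{ji}x^jy^q$ for $i<r$, and all other monomials to zero. We have shown that $D=\widehat\Gamma$ for a diagonal $\Gamma$. By Lemma~\ref{lem:ideal}, $D\ne0$ for some $H\in\II$. Therefore $\mathcal J=\{\Gamma:\widehat\Gamma\in\II\}$ is nonzero. It is a Lie ideal of $\R^{r\times r}$. Indeed, a matrix $A$ acting on the index $i$ of $\bigoplus_{i<r}M_i$, extended by zero, belongs to $\ZZ(Q)$, and its commutator with $\widehat\Gamma$ is $\widehat{[A,\Gamma]}$.

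\emph{Step 2: a deformation.} In $\R[x]/(y^q\rho_t)$ consider the elements
\[
b_{Nj+i}=\begin{cases}x^iy^j,&0\le i<r,\ 0\le j\le q,\\ x^{i-r}\rho_t\,y^j,&r\le i<N,\ 0\le j<q.\end{cases}
\]
They are monic of degrees $0,\dots,k-1$, so they form a basis. For $t=0$ it is the monomial basis. Let $V_t$ be the matrix of multiplication by $x$ in this basis. It is continuous in $t$, and $V_0=W$.

Multiplication by $y$ raises $j$ by one, except at the ends of the chains. It annihilates $b_{N(q-1)+i}$ for $i\ge r$. It multiplies $b_{Nq+i}$ by $t^N$, because $\rho_t$ divides $y-t^N$. Hence
\[
V_t^N=Q+t^N\Pi,
\]
where $\Pi$ is the projection onto the last $r$ coordinates. By Step~1, $\tr(H\Pi)=0$ for $H\in\II$. So (S4) gives $\LL_{V_t}(H)=O(t^N)$ for every nearby conjugate $H$ of $G$. By linearity this holds for every $H\in\II$.

\emph{Step 3: the contradiction.} Let $\pi_t:\R[x]/(y^q\rho_t)\to\R[x]/(\rho_t)$ be reduction modulo $\rho_t$, and let $\iota$ be multiplication by $y^q$ in the opposite direction. In coordinates, $\iota$ is the inclusion of the last $r$ coordinates, $\pi_0$ selects the first $r$, and $\pi_t=\pi_0+O(t^N)$. We have $\widehat\Gamma=\iota\Gamma\pi_0$, $\pi_tV_t=T_t\pi_t$ and $V_t\iota=\iota T_t$. Thus
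\[
\LL_{V_t}(\widehat\Gamma)=\iota\,\LL_{T_t}(\Gamma)\,\pi_t+O(t^N).
\]
Since $\pi_t$ is the identity on the first $r$ coordinates, Step~2 yields $\LL_{T_t}(\Gamma)=O(t^N)$ for all $\Gamma\in\mathcal J$.

If $I\in\mathcal J$, this contradicts \eqref{eq:comp}, because $\LL_{T_t}(I)=NT_t^{N-1}$. Otherwise $r\ge2$, and $\mathcal J$ contains the matrix unit $\Gamma$ at position $(0,r-1)$. Then $\tr\LL_{T_t}(\Gamma)=N(T_t^{N-1})_{r-1,0}=\pm Nt^{N-r}$, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:nil}
Only the zero matrix supports a nilpotent matrix of size at least $2$.
\end{lemma}
\begin{proof}
Let $G$ support the nilpotent matrix $W$. If $W=0$, use (S3) to replace it by a small nonzero matrix with square zero. So we may assume that a largest Jordan block of $W$ has size $k\ge2$. Refine the Jordan decomposition of $W$ to one of $Q$. The chosen block then contains a largest block $M_a$ of $Q$, of size $\lceil k/N\rceil$. By (S2) and Lemma~\ref{lem:block}, every nearby conjugate $H$ of $G$ has $H_{aa}=0$. Lemma~\ref{lem:ideal} gives $G=0$.
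\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

Let $W$ be a local minimizer with $G=\nabla\ell(Q)^T\ne0$. Lemma~\ref{lem:second} gives $G_1=0$, so $G_0\ne0$. Since $G_0$ supports $W_0$, Lemma~\ref{lem:nil} shows that $0$ is a simple eigenvalue of $W$. By Lemma~\ref{lem:second}, $G=c\,vu^T$ with $c\ne0$, and there is no spare direction. Moreover,
\[
g(W+t\,vu^T)=\ell(Q+t^Nvu^T)=g(W)+ct^N+O(t^{2N}).
\]
Hence $N$ is even and $c>0$. This proves (i) and (ii).

Now $C^TC$ and $XX^T$ are invertible, and $G^T=C^TC(Q-Q_*)XX^T$. Therefore
\begin{equation}\label{eq:line}
Q_*=Q-c\,(C^TC)^{-1}uv^T(XX^T)^{-1}.
\end{equation}
We have $\adj Q=\delta\,vu^T$ with $\delta=(\det W_1)^N>0$. As $Q_*-Q$ has rank one and $\det Q=0$,
\[
\det Q_*=\tr\big(\adj(Q)(Q_*-Q)\big)=\frac\delta c\tr\big(G(Q_*-Q)\big)=-\frac\delta c\norm{C(Q-Q_*)X}_F^2<0 .
\]
This proves (iii).

The singular matrices with a repeated eigenvalue form an algebraic set of dimension at most $m^2-2$, since the determinant is irreducible and does not divide the discriminant. For each such $Q$ of rank $m-1$, equation \eqref{eq:line} confines $Q_*$ to a line. These lines fill a semi-algebraic set of dimension less than $m^2$. Its preimage under the linear surjection $Y\mapsto Q_*$ is the null set in (iv).

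Outside this set, $Q$ has simple spectrum. Every real singular matrix near $Q$ then has a real $N$-th root near $W$: keep the eigenvalue $0$, and continue the roots of the other eigenvalues analytically. Thus $Q$ is a local minimizer of $\ell$ among singular matrices. After invertible transformations on the left and the right, this is the problem of best rank $m-1$ approximation in the Frobenius norm. Its local minimizers are global \cite{BH1989,LK2017}.

Finally, let $V$ be any real matrix. Since $\det V^N\ge0>\det Q_*$, the segment from $Q_*$ to $V^N$ contains a singular matrix $Q'$. Hence $g(V)\ge\ell(Q')\ge\ell(Q)=g(W)$. \qed

\subsection{Proof for Example~\ref{ex}}\label{app:ex}

Put $v=e_1$, $u=e_1+2e_2$ and $f=e_2-2e_1$. Then $Q=W^N=fe_2^T+e_3e_3^T$ and $Y=Q-\frac12uv^T$. So $Q$ arises from $Y$ by deleting the singular value $\sqrt5/2$ and keeping $\sqrt5$ and $1$. It is not a best approximation of rank two. Hence there are singular matrices arbitrarily near $Q$ with smaller loss. They have the eigenvalue $0$ and two eigenvalues near $1$, so they have real $N$-th roots. Thus $W$ is not a global minimizer.

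In the basis $(v,f,e_3)$ we have $W=\diag(0,1,-1)$. Every $V$ near $W$ is diagonalized by a matrix near $I$. Factoring that matrix gives
\[
V^N=S\begin{pmatrix}\tau&0\\0&I+M\end{pmatrix}S^{-1},\qquad
S=\begin{pmatrix}1&x^T\\0&I\end{pmatrix}\begin{pmatrix}1&0\\y&I\end{pmatrix},\qquad M=T\diag(a,b)T^{-1}.
\]
Here $T$ is near $I_2$, $x,y\in\R^2$, and $\tau\ge0$ because $N$ is even. Let $\epsilon$ be the norm of $(\tau,x,y,a,b)$, which is small. In this basis,
\[
V^N-Q=\begin{pmatrix}\tau&x^T\\-y&M\end{pmatrix}+O(\epsilon^2),
\]
and the upper left entry is $u^T(V^N-Q)v=\tau-x^Ty+O(\epsilon^3)$. Consequently
\[
2g(V)-2g(W)=u^T(V^N-Q)v+\norm{V^N-Q}_F^2=\tau(1+O(\epsilon))+\Phi_T(x,y,a,b)+O(\epsilon^3),
\]
where the quadratic form $\Phi_T$ depends continuously on $T$. With $a'=a-2y_1$,
\[
\Phi_I=\big(5y_1^2+(x_1-2a')^2+a'^2-x_1y_1\big)+\big(x_2^2+5y_2^2-x_2y_2\big)+b^2 .
\]
This form is positive definite, since $(x_1-2a')^2+a'^2\ge x_1^2/5$. So $W$ is a local minimizer. \qed

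\section{Valleys}\label{app:valley}

\subsection{Lifting with One Free Row}

Assume that there is a spare direction and that $m\ge2$. After a transposition, if needed, and a change of basis, $\ell(Q)$ does not depend on the last row of $Q$. Write the other rows as $[A\ \ b]$, with $A\in\R^{(m-1)\times(m-1)}$ and $b\in\R^{m-1}$. We regard $\ell$ as a convex function of $(A,b)$, and call the pair taken from $W^N$ the \emph{pair of $W$}.

A pair is \emph{controllable} if $b,Ab,\dots,A^{m-2}b$ are linearly independent. We call $W$ \emph{regular} if its pair is controllable and $W^N$ has simple spectrum.

Let $\mathcal R$ be the open set of real monic polynomials $\chi$ of degree $m$ for which $x^N$ generates the algebra $\R[x]/(\chi)$. By the Chinese remainder theorem, $\chi\in\mathcal R$ exactly when different roots have different $N$-th powers and $0$ is not a multiple root.

\begin{lemma}\label{lem:lift}
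For controllable $(A,b)$ and $\chi\in\mathcal R$, there is a real matrix $\mathcal W(A,b,\chi)$ with pair $(A,b)$ and characteristic polynomial $\chi$, which depends continuously on its arguments. It is regular if $\chi$ has simple roots. Every regular matrix arises in this way.
\end{lemma}
\begin{proof}
Let $\psi$ be the monic polynomial whose roots are the $N$-th powers of the roots of $\chi$. The matrix $Q$ with rows $[A\ \ b]$ and $[c^T\ w]$ satisfies
\begin{equation}\label{eq:pole}
\det(zI-Q)=\det(zI-A)\big(z-w-c^T(zI-A)^{-1}b\big).
\end{equation}
By controllability, $c\mapsto c^T\adj(zI-A)b$ is injective. It is therefore a bijection onto the polynomials of degree at most $m-2$. So exactly one last row gives the characteristic polynomial $\psi$, and it depends continuously on the data. This is classical pole assignment \cite{W1967}.

Let $p$ be the unique polynomial of degree less than $m$ with $p(x^N)\equiv x$ modulo $\chi$. It depends continuously on $\chi\in\mathcal R$. The substitution $z=x^N$ is an isomorphism $\R[z]/(\psi)\to\R[x]/(\chi)$, so $p(z)^N\equiv z$ modulo $\psi$. Put $\mathcal W=p(Q)$. By the Cayley--Hamilton theorem, $\mathcal W^N=Q$. The eigenvalues of $\mathcal W$ are $p(\mu^N)=\mu$, where $\mu$ runs through the roots of $\chi$.

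Conversely, a regular $W$ has its characteristic polynomial in $\mathcal R$ and satisfies $W=p(W^N)$.
\end{proof}

We call $(A,b)$ a \emph{wall point} if $A$ is invertible with simple spectrum and $b$ is annihilated by the left eigenvector of exactly one eigenvalue $z_0$. This eigenvalue is real. Let $a$ be a real right eigenvector for it, and put $b_t=b+ta$. Then $(A,b_t)$ is controllable for all $t\ne0$.

\begin{lemma}[Crossing a wall]\label{lem:cross}
Let $(A,b)$ be a wall point, let $\delta>0$, and let $W$ be regular with pair $(A,b_\delta)$. There is a continuous path from $W$ to a regular matrix with pair $(A,b_{-\delta})$, along which all pairs lie in $\{(A,b_t):|t|\le\delta\}$.
\end{lemma}
\begin{proof}
\emph{Step 1: placing the spectrum.} By Lemma~\ref{lem:lift}, we can move the characteristic polynomial $\chi$ along any path in $\mathcal R$ while keeping the pair fixed.

Suppose first that all roots are real. Perturb them so that their absolute values are distinct. Move the root of smallest absolute value along the real axis to the root of second smallest absolute value, and split the resulting nonzero double root into a nearby conjugate pair. This path stays in $\mathcal R$. So we may assume that $\chi$ has simple roots, one of which is not real. Then $W^N$ has simple spectrum and a pair of non-real eigenvalues.

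Perturb the other roots $\mu_3,\dots,\mu_m$ so that no $\mu_j^N$ has real part $z_0$. Move the upper eigenvalue of the pair through the open upper half-plane to $z_0+\iu\delta$, avoiding the points $\mu_j^N$. Move its conjugate accordingly, and follow both by continuous $N$-th roots. We may thus assume that $W^N$ has the characteristic polynomial $\psi_\delta$, where
\[
\psi_t(z)=\big((z-z_0)^2+t^2\big)\prod_{j=3}^m(z-\mu_j^N).
\]

\emph{Step 2: the powers.} For $t\ne0$, let $Q_t$ be the matrix with rows $[A\ \ b_t]$ and $[c_t^T\ w]$ and characteristic polynomial $\psi_t$. The trace shows that $w$ does not depend on $t$. Let $z_j$ be the eigenvalues of $A$, with right eigenvectors $a_j$ and dual left eigenvectors $a_j^*$, where $a_0=a$. Taking residues in \eqref{eq:pole} gives
\[
(c_t^Ta_j)(a_j^*b_t)=-\frac{\psi_t(z_j)}{\prod_{i\ne j}(z_j-z_i)} .
\]
For $j\ne0$, the factor $a_j^*b_t$ is a nonzero constant. For $j=0$ it equals $t$, and the right-hand side is a constant multiple of $t^2$. Hence $Q_t$ is a polynomial in $t$ and extends to $t=0$.

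At $t=0$ both $c_0^Ta_0$ and $a_0^*b_0$ vanish. So $Q_0$ splits off a $1\times1$ block $z_0$, and its double eigenvalue $z_0$ is semisimple.

\emph{Step 3: the roots.} Let $E_t$ be the real spectral projection of $Q_t$ for the two eigenvalues $z_0\pm\iu t$. Let $E_{j,t}$ be the spectral projection for $\mu_j^N$. All of them are analytic in $t\in[-\delta,\delta]$. By Step~2, $(Q_t-z_0I)E_t$ vanishes at $t=0$. It therefore equals $tJ_t$, where $J_t$ is real and analytic and satisfies $J_t^2=-E_t$.

As $z_0\ne0$, there is a continuous $N$-th root $\mu(t)$ of $z_0+\iu t$ such that $\mu(\delta)$ is an eigenvalue of $W$. Put
\[
V_t=\operatorname{Re}\mu(t)\,E_t+\operatorname{Im}\mu(t)\,J_t+\sum_{j=3}^m\mu_jE_{j,t}.
\]
This is a continuous path of real matrices with $V_t^N=Q_t$ and $V_\delta=W$. The matrix $V_{-\delta}$ is regular.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valley}(i)}

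Let $\VV$ be a component of $\{g<c\}$, and let $\mathcal O$ be the open convex set of pairs with $\ell<c$. Let $\mathcal G$ be the open set of pairs that are controllable or are wall points. A pair outside $\mathcal G$ is of one of three kinds.
\begin{itemize}
\item $A$ has simple spectrum, and $b$ is annihilated by two independent left eigenvectors.
\item $A$ is singular or has a repeated eigenvalue, and it has a cyclic vector, but $b$ is not cyclic.
\item $A$ has no cyclic vector, so that $A-zI$ has corank at least two for some complex $z$.
\end{itemize}
The first two kinds form semi-algebraic sets of codimension at least two. The third has codimension at least three. Hence $\mathcal O\cap\mathcal G$ is connected and dense in $\mathcal O$.

Call a pair \emph{reachable} if it is the pair of a regular matrix in $\VV$. The regular matrices form a Zariski open set, which is nonempty by Lemma~\ref{lem:lift}. So the open set $\VV$ contains one, and some pair is reachable. By Lemma~\ref{lem:lift} with $\chi$ fixed, the reachable pairs form a union of connected components of the controllable part of $\mathcal O$.

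Near a wall point, the uncontrollable pairs form the smooth hypersurface $a_0^*(A)\,b=0$. It divides a small neighborhood into two connected sides. They contain $(A,b_t)$ for small positive and small negative $t$, respectively. If one side is reachable, then so is the other, by Lemma~\ref{lem:cross} applied with $a$ or $-a$.

It follows that the closure of the reachable pairs in $\mathcal O\cap\mathcal G$ is also open, and hence is all of $\mathcal O\cap\mathcal G$. Thus the reachable pairs are dense in $\mathcal O$, and $\inf_\VV g=\inf_{\mathcal O}\ell=\ell_*$. \qed

\subsection{Proof of Theorem~\ref{thm:valley}(ii)}

Here $\ell(Q)=\ell_*+\frac12\norm{C(Q-Q_*)X}_F^2$, and $H\mapsto\norm{CHX}_F$ is a norm. Let $Q_0=I_2\oplus2I_{m-2}$. Choose an open ball $\mathcal B$ around $Q_0$ in which every matrix has two eigenvalues in the disc $|z-1|<1/4$ and the others in the disc $|z-2|<1/4$. The preimage of these discs under $z\mapsto z^N$ has $2N$ components, and the map is injective on each of them.

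Let $(\omega_1,\omega_2)=(e^{2\pi\iu/N},e^{-2\pi\iu/N})$ if $N\ge3$, and $(\omega_1,\omega_2)=(1,-1)$ if $N=2$. Call a real $W$ with $W^N\in\mathcal B$ \emph{twisted} if it has one eigenvalue in the component of $\omega_1$, one in the component of $\omega_2$, and all others in the component of $2^{1/N}$. The twisted matrices form an open and closed subset of $\{W:W^N\in\mathcal B\}$. For twisted $W$, the two eigenvalues of $W^N$ near $1$ are conjugate to each other if $N\ge3$, and are real if $N=2$.

Choose $Y$ so that the two eigenvalues of $Q_*$ near $1$ are real and distinct if $N\ge3$, and non-real if $N=2$. Require also that $Q_*$ is so close to $Q_0$ that $\{\ell\le\ell(Q_0)\}\subset\mathcal B$. These conditions hold on a nonempty open set of labels. The principal $N$-th root of $Q_*$ is real, so $g$ attains $\ell_*$. By continuity of eigenvalues, some neighborhood of $Q_*$ contains no $N$-th power of a twisted matrix. So the infimum of $g$ over twisted matrices exceeds $\ell_*$.

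The closed set
\[
\mathcal D=\{Q:\rank(Q-zI)\le m-2\text{ for some }z\in[3/4,5/4]\}
\]
contains $Q_0$ but not $Q_*$. Let $\bar Q$ minimize $\ell$ on $\mathcal D$. Then $\bar Q\in\mathcal B$, and $\bar Q=zI_2\oplus Q'$ in a suitable real basis. It has a twisted root $\bar W$: take $z^{1/N}$ times a rotation or a reflection on the first summand, and the principal root of $Q'$ on the second. Since $\bar W$ is invertible and $g(\bar W)>\ell_*$, Proposition~\ref{prop:strict} shows that it is not a local minimizer. Hence some component $\VV$ of $\{g<g(\bar W)\}$ contains a twisted matrix. Then all matrices in $\VV$ are twisted, so $\VV$ is spurious.

Let $W\in\VV$ be critical. Since $G\ne0$, the operator $\LL_W$ is singular. As $W$ is invertible, two different eigenvalues of $W$ have the same $N$-th power. They must be the two in the components of $\omega_1$ and $\omega_2$. Their common power is real and has a two-dimensional eigenspace. So $W^N\in\mathcal D$, which contradicts $g(W)<\ell(\bar Q)$. \qed

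\section{Complexity}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We use the following result of Berman and Karpinski \cite{BK1999}. There is a constant $\gamma_0>0$ such that it is NP-hard to approximate the size of a maximum cut of a $3$-regular graph on $n$ vertices within the additive error $\gamma_0n$.

Let $A$ be the adjacency matrix of such a graph. For $s\in\{\pm1\}^n$, the size of the corresponding cut is $\cut(s)=\frac14s^T(3I-A)s$. Let $\eta>0$ be a small rational absolute constant. All implied constants below are absolute, and $\norm\cdot$ is the operator norm.\medskip

\textbf{The instance.} Put
\[
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\sigma'=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
The matrix $\alpha I+\beta J+\gamma\sigma+\gamma'\sigma'$ has determinant $\alpha^2+\beta^2-\gamma^2-\gamma'^2$. Its singular values are $\big|\sqrt{\alpha^2+\beta^2}\pm\sqrt{\gamma^2+\gamma'^2}\big|$. Let $m=2n$, $\Delta=n/\eta^4$, and
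\[
S=(I+\eta A)\otimes I_2,\qquad\Lambda=\diag(1,\dots,n)\otimes I_2,\qquad Y=S(-\Delta\Lambda+I_n\otimes\sigma)S^{-1}.
\]
The matrix $Y$ is computable in polynomial time, and $\det Y=\prod_i(i^2\Delta^2-1)>0$. We claim that
\begin{equation}\label{eq:value}
\inf_W\norm{W^N-Y}_F^2=n-8\eta^2\max_s\cut(s)+O(\eta^3n).
\end{equation}
Given the claim, an approximation within the factor $1+\eta^3$ determines the maximum cut up to $O(\eta n)$. For small $\eta$, this proves the theorem with $\varepsilon_0=\eta^3$. The assertion on local minimizers is Theorem~\ref{thm:local}(iii).\medskip

\textbf{Reduction to diagonal blocks.} Let $\norm Z_F^2\le2n$, and let $Z_1,\dots,Z_n$ be the diagonal $2\times2$ blocks of $S^{-1}ZS$. The matrix $Y+Z$ is similar to $-\Delta\Lambda+B$, where $B=I_n\otimes\sigma+S^{-1}ZS$ and $\norm B\le4\sqrt n$. Every real eigenvalue of $Y+Z$ therefore has the form
\[
z=-i\Delta+\tau,\qquad i\in\{1,\dots,n\},\quad|\tau|\le4\sqrt n .
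\]
All numbers of this form are negative. Fix one, and delete the $i$-th block row and column of $-\Delta\Lambda+B-zI$. What remains is a diagonal matrix plus a perturbation of norm at most $8\sqrt n\le\Delta/2$. The diagonal entries have absolute value at least $\Delta$ and come in equal pairs. So the remaining matrix has positive determinant, and its inverse has norm at most $2/\Delta$. Taking the Schur complement gives
\begin{equation}\label{eq:schur}
\operatorname{sign}\det(Y+Z-zI)=\operatorname{sign}\det(\sigma+Z_i-\tau I+E),\qquad\norm E\le\frac{32n}\Delta\le\frac{\eta^3}3 .
\end{equation}

\textbf{A Gram matrix.} For $s\in\{\pm1\}^n$ define
\[
\nu_i=\tfrac12(s_iJ-\sigma),\qquad H_i=S^{-1}(e_ie_i^T\otimes\nu_i)S .
\]
Since $S$ is symmetric, $\act{H_i,Z}=\act{\nu_i,Z_i}$. Let $T=(I+\eta A)^2$, and let $R=T\circ T^{-1}$ be the entrywise product. The $i$-th diagonal block of $S^{-1}H_jS$ is $R_{ij}\nu_j$. So the Gram matrix of the $H_i$ is
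\[
\Gamma_{ij}=R_{ij}\,\frac{1+s_is_j}2 .
\]
We measure $n\times n$ error terms by their largest absolute row sum. Since $T^{\pm1}=I\pm2\eta A+O(\eta^2)$, the off-diagonal part of $R$ is $-4\eta^2A+O(\eta^3)$. The row sums of $R$ equal $1$, because $TT^{-1}=I$. Hence
\[
R=I+4\eta^2(3I-A)+O(\eta^3),\qquad\Gamma=I+O(\eta^2).
\]
With $\one$ the vector of ones, it follows that
\begin{equation}\label{eq:gram}
\one^T\Gamma\one=\tfrac12(n+s^TRs)=n+8\eta^2\cut(s)+O(\eta^3n).
\end{equation}

\textbf{Lower bound.} Let $Z=W^N-Y$. We may assume $\norm Z_F^2\le2n$. Since $N$ is even, for $z<0$ we have
\[
\det(W^N-zI)=\big|\det\big(W^{N/2}+\iu\sqrt{-z}\,I\big)\big|^2\ge0 .
\]
Write $Z_i=\alpha_iI+\beta_iJ+\gamma_i\sigma+\gamma_i'\sigma'$, and apply \eqref{eq:schur} with $\tau=\alpha_i$. Each coefficient of $E$ in the basis $I,J,\sigma,\sigma'$ is at most $\norm E$ in absolute value. The determinant formula therefore gives $|\beta_i|\ge1+\gamma_i-\eta^3$.

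Choose $s_i$ with $s_i\beta_i=|\beta_i|$. Then $\act{H_i,Z}=|\beta_i|-\gamma_i\ge1-\eta^3$. With $H=\sum_iH_i$ we obtain
\[
\norm Z_F^2\ge2\act{H,Z}-\norm H_F^2\ge2n(1-\eta^3)-\one^T\Gamma\one .
\]
By \eqref{eq:gram}, this is the lower bound in \eqref{eq:value}.\medskip

\textbf{Upper bound.} Let $s$ be a maximum cut. Put $c=\Gamma^{-1}\one$, whose entries are $1+O(\eta^2)$, and let $Z=(1+\eta^3)\sum_jc_jH_j$. From $\Gamma^{-1}=2I-\Gamma+O(\eta^4)$ and \eqref{eq:gram} we get
\[
\norm Z_F^2=(1+\eta^3)^2\,\one^T\Gamma^{-1}\one=n-8\eta^2\cut(s)+O(\eta^3n)\le2n .
\]
The blocks $Z_i=(1+\eta^3)\sum_jR_{ij}c_j\nu_j$ have the form $\beta_iJ+\gamma_i\sigma$, where
\[
\gamma_i=-\tfrac12+O(\eta^2),\qquad s_i\beta_i-\gamma_i=\act{H_i,Z}=1+\eta^3 .
\]
So $|\beta_i|=|1+\gamma_i|+\eta^3$. For every real $\tau$, the smallest singular value of $\sigma+Z_i-\tau I$ is therefore at least $\eta^3$. By \eqref{eq:schur}, $Y+Z$ has no real eigenvalue. Its principal $N$-th root exists and is real \cite{H2008}. This proves \eqref{eq:value}. \qed

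\subsection{Proof of Proposition~\ref{prop:easy}}\label{app:easy}

The matrix $Q_*$ and the value $\ell_*$ are obtained by rational linear algebra. If $N$ is odd, every real matrix with simple spectrum has a real $N$-th root. Such matrices are dense, so $\inf g=\ell_*$.

Suppose that there is a spare direction. If $m=1$, then $g$ is constant. Otherwise use the coordinates of Lemma~\ref{lem:lift}, which can be chosen rational, and let $(A,b)$ be a rational minimizer of $\ell$. Let $K$ be the shift matrix with $Ke_i=e_{i+1}$. The controllability determinant of $(A+tK,\,b+te_1)$ is a monic polynomial in $t$ of degree less than $m^2$. So among any $m^2$ values of $t$, one gives a controllable pair.

The loss of this pair is $\ell_*$ plus a computable constant times $t^2$. Rational values of $t$ of polynomial bit length therefore achieve a loss of at most $\ell_*+\varepsilon$. Take $\chi=\prod_{j=1}^m(x-j)\in\mathcal R$, and return $\mathcal W(A+tK,\,b+te_1,\,\chi)$. Its construction solves two rational linear systems and evaluates one matrix polynomial, all of polynomial size. \qed

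\end{document}
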